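# A Cube-Root Law for Shapley-Weighted Learning under Gradient Poisoning

Claude

*Autonomous unpublished manuscript*

**Abstract**—The decentralized algorithm ROSS weights gradients by Shapley values, computed once per round, and aims at both robustness and linear speedup. We determine how often the gradients must be scored to obtain both. We consider $N$ agents with IID data on the complete graph. In each round, a possibly different set of at most $f\le N/2$ gradients is poisoned. The agents share $r$ adaptive scoring passes per round. A pass returns every agent's exact Shapley value, influence score and similarity score, with the true objective as the validation loss. The resulting weights sum to one and enter the constant-step momentum update of ROSS. For $r\ge3$ and a sufficiently large number $T$ of rounds, the minimax average squared gradient norm on smooth objectives of unrestricted dimension is of order $\sqrt{(1+f/r^3)/(NT)}$. The lower bound holds for all $r\ge1$. In this model, one Shapley computation per round therefore gives a speedup of at most $O(N/f)$, and $\Theta(f^{1/3})$ passes are necessary and sufficient for linear speedup.

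**Index Terms**—Decentralized learning, Shapley values, gradient poisoning, lower bounds.

## I. Introduction

Distributed learning lets $N$ agents train one model on their combined data, through a server or by exchanging messages with neighbors. Averaging $N$ independent stochastic gradients brings the squared gradient norm of a smooth objective to $O(1/\sqrt{NT})$ in $T$ rounds. This is called linear speedup.

One poisoned gradient can ruin a plain average. ROSS, due to Wang, Yuan, Li and Duan [1], therefore weights gradients by their Shapley values on validation data. Its authors prefer Shapley values to influence functions because they account for coalitions, and they suggest adding similarity measures next. They state a linear speedup and report experiments with poisoned gradients. However, their analysis has no poisoned gradients, and their speedup corollary assumes noise of order $1/\sqrt{NT}$. This leaves open whether such scores can deliver robustness and linear speedup together.

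We answer this question on the complete graph, with scores shared by all agents and the exact objective in place of validation accuracy. We allow all three kinds of scores, recomputed adaptively $r$ times per round. Up to $f$ agents, who may change between rounds, poison their gradients. If honest gradients have variance at most $\sigma^2$, the answer is governed by
$$\nu^2=\frac{\sigma^2}{N}\Big(1+\frac{f}{r^3}\Big).\tag{1}$$
The paper makes three contributions.

- Every method that turns these scores into weights summing to one, and uses the update of ROSS, has worst-case error $\Omega(\nu/\sqrt T)$ for large $T$. This holds for IID data and a convex objective. For one pass and a fixed poisoned fraction, the bound does not decrease with $N$.
- The factor $1+f/r^3$ persists for arbitrary updates in the span of the aggregated gradients. This result uses an isotropic quadratic and a noise distribution that changes between rounds.
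- For $r\ge3$ and $f\le N/2$, an explicit algorithm matches the first bound on all smooth objectives, with no logarithmic loss. It never uses the Shapley values, so they do not improve the minimax rate in this range.

Sec. II reviews earlier work, and Sec. III sets up the model. Sec. IV gives the algorithm, and Sec. V proves the bounds. Sec. VI lists open cases.

## II. Related Work

Shapley values are used to defend distributed learning in [1]–[3]. Attacks on contribution scores are demonstrated in [4], [5]. For unrestricted utilities, [6] shows that Shapley values can be no better than guessing at comparing two coalitions. Our bounds concern the games that gradient steps on a fixed smooth loss produce, and they allow repeated scoring.

Zeno [7] scores each gradient separately on a validation loss. The closest upper bound is that of AutoBant [8], which obtains linear speedup by minimizing a validation loss over all convex weights. Its analysis treats this inner problem as solved to arbitrary precision, and mirror descent is proposed as the solver. We determine the optimal number of passes for choosing weights. It depends neither on $T$ nor on the size of the poisoned vectors. Without validation, but with a fixed set of attackers, worker momentum achieves effective variance $O(\sigma^2(1+f)/N)$ [9], which is (1) at $r=1$.

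The exponent $1/3$ is known from quadratic optimization. Liu et al. [10] show that a $\mu$-strongly convex quadratic with bounded Hessian trace has gradient complexity $\tilde\Theta(\mu^{-1/3})$. Our Lemma 5 is a version of that upper bound, proved by the classical eigenvalue deflation of [11]. Their lower bound does not transfer to our problem, for three reasons:

- Scores also reveal the diagonal of the matrix.
- The matrix must be the Gram matrix of IID gradients with at most $f$ corruptions.
- A learner with adaptive steps can skip bad rounds, so constant failure probability is not enough.

Our lower bound builds on the hidden random matrix method of [12], whose Haar version appears in [13]. Ensembles of different rank are compared under adaptive queries in [14]. We apply these ideas to two-sided queries to a corner of a Haar matrix. The use of one linear coordinate and fresh noise directions in each round follows Drori and Shamir [15].

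## III. Preliminaries

### A. Decentralized Learning with Poisoned Gradients

The agents minimize $\mathcal F(x)=\mathbb E_{\xi\sim\mathcal D}F(x;\xi)$ over $\mathbb R^d$, starting from $x^{[0]}=0$. On the complete graph with uniform mixing weights, they hold a common model $x^{[t]}$.

In round $t$, before samples are drawn, an adversary selects at most $f$ agents, where $1\le f<N$. Every other agent $j$ draws an independent $\xi_{j,t}\sim\mathcal D$ and reports $g_j=\nabla F(x^{[t-1]};\xi_{j,t})$. The selected agents report arbitrary vectors, which may depend on the honest reports. Each report is the same for all receivers, and the rest of the protocol is followed.

### B. Shapley Values and Scoring Passes

A game $v$ assigns a number to every subset of a player set $\mathcal P$, with $v(\emptyset)=0$. The Shapley value of $j$ is the mean of $v(S\cup\{j\})-v(S)$, where $S\subseteq\mathcal P\setminus\{j\}$ is a uniformly random set of uniformly random size. Other size distributions give the other semivalues, including Banzhaf, leave-one-out and singleton scores.

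**Definition 1 (Scoring pass).** Let $x$ be the current model. A pass is specified by a nonempty set $\mathcal P$ of agents and vectors $b,c\in\mathbb R^N$, with $c_j=0$ outside $\mathcal P$. Put $\hat g=\sum_jb_jg_j$. The pass returns:

- the Shapley values, and all other semivalues, of the game on $\mathcal P$ given for $S\neq\emptyset$ by
$$v(S)=-\mathcal F\Big(x-\hat g-\frac1{|S|}\sum_{j\in S}c_jg_j\Big);$$
- the influence scores $\langle\nabla\mathcal F(x-\hat g),g_j\rangle$ for all $j$;
- the similarity scores $\langle\hat g,g_j\rangle$ and the norms $\|g_j\|$ for all $j$.

**Definition 2 ($r$-pass method).** In each round, the method makes $r$ adaptive passes and chooses real weights with $\sum_jw_j=1$. Starting from $u^{[0]}=0$, it sets
$$\bar g^{[t]}=\sum_jw_jg_j,\qquad u^{[t]}=\alpha u^{[t-1]}+\bar g^{[t]},\qquad x^{[t]}=x^{[t-1]}-\gamma u^{[t]}.\tag{2}$$
Its choices may be random and may use all reports and scores of earlier rounds. It accesses the current reports only through the passes. The constants $\gamma>0$ and $\alpha\in[0,1)$ may depend on $N,f,r,T$ and on the parameters $L,\Delta,\sigma$ of Sec. V.

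ROSS with exact Shapley values and utility $-\mathcal F$ is a one-pass method. Its weights sum to $N$ on this graph, and that factor is absorbed into $\gamma$. With the same validation loss, Zeno is a one-pass method, and AutoBant with $r$ mirror descent steps is an $r$-pass method.

## IV. Our Re-Weighting Algorithm

The algorithm starts from the mean of the reports closest to $G=\nabla\mathcal F(x)$ and then corrects it. The correction approximately minimizes the right side of the smoothness inequality
$$\mathcal F(x-\gamma\bar g)\le\mathcal F(x)-\frac{\|G\|^2}{2L}+\frac{L\gamma^2}2\Big\|\bar g-\frac G{L\gamma}\Big\|^2.\tag{3}$$
Distant reports are rescaled but kept, since they may be honest.

> **Algorithm 1** (one round at $x=x^{[t-1]}$, with $r\ge3$, $\alpha=0$ and $h=N-f$)
>
> 1. Make a pass with $b=0$. Let $\mathcal K$ be the $h$ agents with the smallest $\|g_j\|^2-2\langle G,g_j\rangle$.
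> 2. Make a pass with $\hat g=\mu:=h^{-1}\sum_{j\in\mathcal K}g_j$. Compute $\tau^2=f^{-1}\sum_{j\in\mathcal K}\|g_j-\mu\|^2$ and $s_j=(\tau^2+\|g_j-\mu\|^2)^{1/2}$ for all $j$.
> 3. Let $B$ have columns $(g_j-\mu)/s_j$, taken to be zero if $s_j=0$. Let $R=G/(L\gamma)-\mu$. Compute $B^\top R$ from the first two passes.
> 4. Use $r-2$ passes to compute $(B^\top B)^iB^\top R$ for $1\le i\le r-2$.
> 5. Minimize $\|B\theta-R\|^2$ over $\theta\in\operatorname{span}\{(B^\top B)^iB^\top R:0\le i\le r-3\}$.
> 6. Set $\bar g^{[t]}=\mu+B\theta$ and $x^{[t]}=x-\gamma\bar g^{[t]}$.

A product $B^\top B\theta$ is read off from the similarity scores for $\hat g=B\theta$. Steps 3 and 4 determine the objective of Step 5 up to a constant. The coefficients of the reports in $\mu+B\theta$ sum to one, so this is an $r$-pass method. Only its first pass uses the validation loss.

## V. Convergence Analysis

### A. Main Results

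**Assumption 1.** $\mathcal F$ is $L$-smooth, and $\mathcal F(0)-\inf\mathcal F\le\Delta$.

**Assumption 2.** For every $x$, the gradient $\nabla F(x;\xi)$ has mean $\nabla\mathcal F(x)$, and $\mathbb E\|\nabla F(x;\xi)-\nabla\mathcal F(x)\|^2\le\sigma^2$.

Here $L,\Delta,\sigma>0$. As in [1], the error is
$$\mathrm{Err}_T=\frac1T\sum_{t=1}^T\mathbb E\|\nabla\mathcal F(x^{[t-1]})\|^2.$$
Below, $c_0$ and $C_0$ are positive universal constants, and $\nu$ is given by (1).

**Theorem 1.** *Let $r\ge1$ and $T\ge4$. For every $r$-pass method, there are an attack and an instance satisfying Assumptions 1–2, with convex $\mathcal F$ and $d=O(T(N+r))$, such that*
$$\mathrm{Err}_T\ge c_0\min\Big\{L\Delta,\ \sqrt{L\Delta\nu^2/T}\Big\}.$$
*The attack does not look at the current honest reports. If the weights depend only on the current model and scores and treat the agents symmetrically, as in ROSS, a fixed set of $f$ attackers suffices.*

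The next theorem allows adaptive steps, acceleration, backtracking and iterate averaging.

**Theorem 2.** *Replace the momentum update in (2) by any rule with $x^{[t]}\in\operatorname{span}\{\bar g^{[1]},\dots,\bar g^{[t]}\}$. Allow $\mathcal D$ to depend on the round, with $\mathcal F$ fixed. For every such method and all $r,T\ge1$, there are an attack and an instance satisfying Assumptions 1–2, with $\mathcal F(x)=\frac L2\|x-x^*\|^2$, such that*
$$\mathbb E\|\nabla\mathcal F(x^{[T]})\|^2\ge c_0\min\{L\Delta,\ \nu^2/T\}.$$

Without poisoning, uniform weights and steps $1/(Lt)$ achieve $\sigma^2/(NT)$ on this quadratic.

**Theorem 3.** *Let Assumptions 1–2 hold and $r\ge3$. Put*
$$\bar\nu^2=\frac{\sigma^2}{N-f}\Big(1+\frac{280f}{(r-1)^3}\Big),\qquad\gamma=\min\Big\{\frac1L,\sqrt{\frac{2\Delta}{L\bar\nu^2T}}\Big\}.$$
*Against every attack, Algorithm 1 satisfies $\mathrm{Err}_T\le2L\Delta/T+3\sqrt{L\Delta\bar\nu^2/T}$.*

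For $f\le N/2$ we have $\bar\nu^2=O(\nu^2)$, so Theorems 1 and 3 give the following.

**Corollary 1.** *Let $1\le f\le N/2$, $r\ge3$ and $T\ge\max\{4,\,L\Delta/\nu^2,\,\nu^2/(L\Delta)\}$. The minimax error of $r$-pass methods, over all dimensions, attacks and instances satisfying Assumptions 1–2, is*
$$\Theta\left(\sqrt{\frac{L\Delta\sigma^2}{NT}\Big(1+\frac f{r^3}\Big)}\right).$$

Thus $N$ agents are worth $\Theta(\min\{N,Nr^3/f\})$ honest ones.

### B. Proof of the Main Results

We first state five lemmas, which are proved in the appendices. The first shows how little a pass reveals about noise in quadratic directions.

**Lemma 1.** *Let $E$ be a subspace such that $\mathcal F(p+y)=\mathcal F(p)+\frac L2\|y\|^2$ for all $p\perp E$ and $y\in E$. Suppose $x\perp E$ and $g_j=\nabla\mathcal F(x)+y_j$ with $y_j\in E$. Let $\Gamma_{ij}=\langle y_i,y_j\rangle$. The output of a pass $(\mathcal P,b,c)$ is determined by $\mathcal F$, $x$, the diagonal of $\Gamma$, and the products $\Gamma b$ and $\Gamma c$.*

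The second lemma is the core of the lower bound. It uses two orthonormal frames, which will make the diagonal of $\Gamma$ nearly uninformative.

**Lemma 2.** *Let $k\ge1$ and $m=19k+6$. Let $V$ consist of the first $m$ columns of a Haar orthogonal $2m\times2m$ matrix. Let $X$ consist of the first $m+1$ rows of $V$, and put $M=[e_2,\dots,e_{m+1},V]$. If a randomized algorithm makes $k-1$ adaptive products with $X$ or $X^\top$ and outputs $\theta\in\mathbb R^{2m}$, then*
$$\mathbb E\,\|e_1+M\theta\|^{-2}\le m.$$

The system $e_1+M\theta=0$ has an exact solution almost surely. The next lemma hides that solution in the difference between honest and poisoned reports.

**Lemma 3.** *There are $D=O(N+r)$ and a random pair $(P,\mathsf A)$ with the following properties. $P$ is a distribution on $\mathbb R^D$ with mean zero and second moment at most $\sigma^2/2$. The attack $\mathsf A$ chooses at most $f$ agents and their vectors $y_j$. The other agents then draw $y_j\sim P$ independently. Every randomized rule that sees the diagonal of the Gram matrix $\Gamma$, makes $2r$ adaptive products with $\Gamma$, and outputs weights summing to one satisfies*
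$$\mathbb E\Big\|\sum_jw_jy_j\Big\|^{-2}\le\frac{C_0}{\nu^2}.$$
*The expectation includes the draw of $(P,\mathsf A)$.*

The fourth lemma says that a momentum method cannot move quickly without accumulating noise.

**Lemma 4.** *Let $\eta_i=\gamma(1+\alpha+\dots+\alpha^{i-1})$. Let $a_0=0$, $a_1=\gamma$ and $a_{i+1}=(1+\alpha-\gamma L)a_i-\alpha a_{i-1}$. For $J\ge1$ and $\Sigma=\sum_{i=1}^{2J}a_i^2$, we have $\eta_{J+1}\le1/(2LJ)+4L\Sigma$.*

The last lemma controls Step 5 of Algorithm 1.

**Lemma 5.** *Let $k\ge1$, and let $\theta$ minimize $\|B\theta-R\|^2$ over $\operatorname{span}\{(B^\top B)^iB^\top R:0\le i<k\}$. For every $\theta^\circ$,*
$$\|B\theta-R\|^2\le\|B\theta^\circ-R\|^2+\frac{20\operatorname{tr}(B^\top B)}{(k+1)^3}\|\theta^\circ\|^2.$$

**Proof of Theorem 1.** Put $\ell_t=\eta_1+\dots+\eta_t$, $\ell_0=0$ and $\epsilon^2=\Delta/(\ell_T+1/(2L))$. Write $x=(z_0,z_1,\dots,z_T)$ with $z_0\in\mathbb R$ and $z_t\in\mathbb R^D$ for $t\ge1$. Define
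$$\mathcal F(x)=-\epsilon z_0+\frac L2\max\{z_0-\epsilon\ell_T,0\}^2+\frac L2\sum_{t=1}^T\|z_t\|^2.$$
This function is convex and $L$-smooth, and $\mathcal F(0)-\inf\mathcal F=\Delta$.

Draw independent pairs $(P_t,\mathsf A_t)$ from Lemma 3. Choose smooth functions $\chi_t:\mathbb R\to[0,1]$ with disjoint compact supports and $\chi_t(\epsilon\ell_{t-1})=1$. A sample is $\xi=(\xi^1,\dots,\xi^T)\sim P_1\times\dots\times P_T$, with loss
$$F(x;\xi)=\mathcal F(x)+\sum_{t=1}^T\chi_t(z_0)\,\langle\xi^t,\kappa\sin(z_t/\kappa)\rangle,$$
where the sine acts coordinatewise. The gradient is unbiased. At any point at most one summand contributes, so its variance is at most $\frac{\sigma^2}2(1+\kappa^2D\max_t\|\chi_t'\|_\infty^2)$. A small $\kappa>0$ gives Assumption 2.

In round $t$, the adversary runs $\mathsf A_t$. Its agents report $\nabla\mathcal F(x^{[t-1]})$ plus their vectors placed in block $t$.

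Suppose that $z_0=\epsilon\ell_{t-1}$ and $z_t=\dots=z_T=0$ at the start of round $t$. Then every report has the form $\nabla\mathcal F(x^{[t-1]})+y_j$, where the $y_j$ lie in block $t$ and are distributed as in Lemma 3. The weights sum to one, so
$$\bar g^{[t]}=\nabla\mathcal F(x^{[t-1]})+n_t,\qquad n_t=\sum_jw_jy_j.$$
By (2) and induction, the supposition holds in every round.

The vectors $y_j$ of round $t$ are independent of the earlier reports. Conditionally on the past, Lemma 1 shows that the method is a rule of the kind in Lemma 3. That lemma and Jensen's inequality give
$$\mathbb E\|n_t\|^{-2}\le C_0/\nu^2,\qquad\mathbb E\|n_t\|^2\ge\nu^2/C_0.\tag{4}$$

By (2), block $i$ of $x^{[t]}$ equals $-a_{t-i+1}n_i$ for $1\le i\le t$. Hence
$$\|\nabla\mathcal F(x^{[t]})\|^2=\epsilon^2+L^2\sum_{i=1}^ta_{t-i+1}^2\|n_i\|^2.$$
Take $J=\lfloor T/4\rfloor$ in Lemma 4 and put $\omega=L^2\Sigma$. The sequence $\eta_i$ is nondecreasing and subadditive, and $T\le4J+3\le7J$. Therefore
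$$\ell_T\le T\eta_T\le4T\eta_{J+1}\le(14+16T\omega)/L.$$
At least half of the indices $0\le t<T$ satisfy $t\ge2J$, so
$$\mathrm{Err}_T\ge\frac{L\Delta}{15+16T\omega}+\frac{\omega\nu^2}{2C_0}.$$
If $T\omega\le1$, this is at least $L\Delta/31$. Otherwise the first term is at least $L\Delta/(31T\omega)$, and the sum is at least $\frac14\sqrt{L\Delta\nu^2/(C_0T)}$ by the AM–GM inequality. The bound holds on average over the pairs $(P_t,\mathsf A_t)$, hence for some fixed choice of them.

For a symmetric method as in the statement, the trajectory depends only on the multiset of reports in each round. The adversary can then move its reports to the first $f$ agents without changing the law of the trajectory. ∎

**Proof of Theorem 2.** Use the same blocks, with $x^*=(\sqrt{2\Delta/L},0,\dots,0)$. In round $t$, use the sample loss $\mathcal F(x)+\langle\xi,z_t\rangle$ with $\xi\sim P_t$, and the attack $\mathsf A_t$. Then $\bar g^{[t]}=Lx^{[t-1]}-(Lx^*-n_t)$.

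By induction, $x^{[t]}$ lies in the span of the vectors $Lx^*-n_i$ with $i\le t$. In particular, block $t$ of $x^{[t-1]}$ is zero, so (4) holds again. Writing $Lx^{[T]}=\sum_t\lambda_t(Lx^*-n_t)$, we obtain from Cauchy–Schwarz
$$\|\nabla\mathcal F(x^{[T]})\|^2=2L\Delta\Big(1-\sum_t\lambda_t\Big)^2+\sum_t\lambda_t^2\|n_t\|^2\ge\Big(\frac1{2L\Delta}+\sum_t\|n_t\|^{-2}\Big)^{-1}.$$
By Jensen's inequality and (4), the expectation is at least $(1/(2L\Delta)+C_0T/\nu^2)^{-1}$. Fixing the pairs as before completes the proof. ∎

**Proof of Theorem 3.** In a given round, fix a set $\mathcal H$ of $h$ honest agents before the samples are drawn. Let $g_{\mathcal H}$ be their mean report, and let $W=\sum_{j\in\mathcal H}\|g_j-G\|^2$. The set $\mathcal K$ holds the $h$ reports closest to $G$, so
$$f\tau^2+h\|\mu-G\|^2=\sum_{j\in\mathcal K}\|g_j-G\|^2\le W.$$
It follows that $\sum_{j\in\mathcal H}\|g_j-\mu\|^2\le4W$.

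The columns of $B$ indexed by $\mathcal K$ have total squared norm at most $f$, by the choice of $\tau$. The other $f$ columns have norm at most one. Thus $\operatorname{tr}(B^\top B)\le2f$.

Let $\theta_j^\circ$ equal $s_j/h$ on $\mathcal H\setminus\mathcal K$, $-s_j/h$ on $\mathcal K\setminus\mathcal H$, and zero elsewhere. Then $\mu+B\theta^\circ=g_{\mathcal H}$. At most $2f$ entries are nonzero, so
$$h^2\|\theta^\circ\|^2\le2f\tau^2+f\tau^2+4W\le7W.$$
Lemma 5 with $k=r-2$ now gives, for all values of the poisoned reports,
$$\Big\|\bar g^{[t]}-\frac G{L\gamma}\Big\|^2\le\Big\|g_{\mathcal H}-\frac G{L\gamma}\Big\|^2+\frac{280fW}{(r-1)^3h^2}.$$

Conditionally on the past and on $\mathcal H$, the vector $g_{\mathcal H}$ has mean $G$ and variance at most $\sigma^2/h$, and $\mathbb EW\le h\sigma^2$. Since $\gamma\le1/L$, (3) yields
$$\mathbb E\mathcal F(x^{[t]})\le\mathbb E\mathcal F(x^{[t-1]})-\frac\gamma2\mathbb E\|\nabla\mathcal F(x^{[t-1]})\|^2+\frac{L\gamma^2\bar\nu^2}2.$$
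Summing gives $\mathrm{Err}_T\le2\Delta/(\gamma T)+L\gamma\bar\nu^2$. Substituting $\gamma$ proves the theorem. ∎

## VI. Conclusion and Future Work

In the shared-score model with exact validation, keeping linear speedup against $f\le N/2$ poisoned gradients takes $\Theta(f^{1/3})$ passes per round. When $f$ is large, no change to the way ROSS converts one vector of Shapley values into normalized weights can achieve it. The constants in our proofs are large, so the result describes growth rates and says little about small networks.

The lower bounds do not cover rules that read the reports directly, such as coordinatewise medians. They also do not cover Monte Carlo Shapley estimates, accuracy-based utilities, or protocols in which each agent makes its own $r$ passes and the results are averaged. These cases, and the corresponding law for sparse graphs, remain open.

## Appendix A: Proof of Lemma 1

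The gradient of $\mathcal F$ at any point of $E^\perp$ lies in $E^\perp$. Put $G=\nabla\mathcal F(x)$ and $p=x-(\sum_ib_i)G$. Then
$$\langle\nabla\mathcal F(x-\hat g),g_j\rangle=\langle\nabla\mathcal F(p),G\rangle-L(\Gamma b)_j,$$
$$\langle\hat g,g_j\rangle=\Big(\sum_ib_i\Big)\|G\|^2+(\Gamma b)_j,\qquad\|g_j\|^2=\|G\|^2+\Gamma_{jj}.$$
For nonempty $S$,
$$-v(S)=\mathcal F\Big(p-\frac{\sum_{j\in S}c_j}{|S|}G\Big)+\frac L2\Big[b^\top\Gamma b+\frac2{|S|}\sum_{j\in S}c_j(\Gamma b)_j+\frac1{|S|^2}\sum_{j,l\in S}c_jc_l\Gamma_{jl}\Big].$$
Only the terms with $j\ne l$ in the last sum are not determined by the stated data.

Fix a semivalue. By symmetry, the game $S\mapsto\mathbf 1\{j,l\in S\}/|S|^2$ gives some value $\varphi$ to each of $j,l$ and some value $\varphi'$ to every other player. Both depend only on $|\mathcal P|$. Put $\varrho_i=c_i(\Gamma c)_i-c_i^2\Gamma_{ii}$. By linearity, the terms with $j\ne l$ contribute
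$$-\frac L2\Big[\varphi'\sum_j\varrho_j+2(\varphi-\varphi')\varrho_i\Big]$$
to the value of player $i$. This is determined by $\Gamma c$ and the diagonal. ∎

## Appendix B: Proof of Lemma 2

We show that the algorithm can hardly tell whether the ambient dimension is $2m$ or $2m+6$. In the larger dimension, the system typically has no accurate solution.

Let $\mathbb E_n$ denote expectation when $X$ is the top-left $p\times q$ corner of a Haar matrix in $O(n)$.

**Claim.** *Let $\ell\ge7$, $p,q\ge k$ and $n\ge\max\{p,q\}+k+\ell-1$. If $Z\ge0$ is computed from $k$ adaptive products with $X$ or $X^\top$, then*
$$(\mathbb E_nZ)^2\le e^{18k/(\ell-6)}\,\mathbb E_{n+6}Z^2.$$

By Jensen's inequality we may fix the random seed. We use induction on $k$, the case $k=0$ being trivial. By transposition and orthogonal invariance, we may assume that the first product is $x=Xe_1$.

Given the first column of the Haar matrix, the other columns are $QO$. Here $Q$ is any orthonormal basis of that column's orthogonal complement, and $O$ is Haar in $O(n-1)$. The first $p$ rows of $Q$ have Gram matrix $I-xx^\top$, so $Q$ can be chosen to make these rows equal $[(I-xx^\top)^{1/2},0]$. Hence
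$$X=[\,x,\ (I-xx^\top)^{1/2}\tilde X\,],$$
where $\tilde X$ is the $p\times(q-1)$ corner of $O$ and is independent of $x$.

This formula does not involve $n$. Given $x$, each later product can be computed from one product with $\tilde X$ or $\tilde X^\top$. The induction hypothesis gives
$$\mathbb E_n[Z\mid x]^2\le e^{18(k-1)/(\ell-6)}\,\mathbb E_{n+6}[Z^2\mid x].\tag{5}$$

Put $a=n-p\ge\ell$ and $Y=1-\|x\|^2$. The vector $x$ consists of $p$ coordinates of a uniform unit vector in $\mathbb R^n$. Its density $\phi_n$ is therefore proportional to $Y^{a/2-1}$, and $Y\sim\mathrm{Beta}(a/2,p/2)$. Thus $\phi_{n+6}/\phi_n=Y^3/\mathbb E_nY^3$, and
$$\int\frac{\phi_n^2}{\phi_{n+6}}=\mathbb E_nY^3\,\mathbb E_nY^{-3}=\frac{a(a+2)(a+4)}{(a-6)(a-4)(a-2)}\cdot\frac{(n-2)(n-4)(n-6)}{n(n+2)(n+4)}\le e^{18/(\ell-6)}.$$
Integrate the square root of (5) against $\phi_n$ and apply Cauchy–Schwarz with respect to $\phi_{n+6}$. This proves the claim.

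Now split the output as $\theta=(\theta_1,\theta_2)\in\mathbb R^m\times\mathbb R^m$. One more product computes
$$Z=\big(1+\|\theta\|^2+2(1,\theta_1^\top)X\theta_2\big)^{-1}.$$
In both ambient dimensions, $Z=\|e_1+M\theta\|^{-2}$. The claim with $p=m+1$, $q=m$, $n=2m$ and $\ell=m-k=18k+6$ gives $(\mathbb E_{2m}Z)^2\le e\,\mathbb E_{2m+6}Z^2$.

In dimension $2m+6$, delete coordinates $2,\dots,m+1$. The columns of $V$ then span a uniformly random $m$-dimensional subspace of $\mathbb R^{m+6}$. The squared distance from $e_1$ to this subspace has law $\mathrm{Beta}(3,m/2)$ and is at most $1/Z$. Its inverse second moment is $(m+2)(m+4)/8$. Since $m\ge25$,
$$(\mathbb E_{2m}Z)^2\le e(m+2)(m+4)/8\le m^2.\qquad∎$$

## Appendix C: Proof of Lemma 3

Take $k=4r+2$ in Lemma 2, so that $m=76r+44$. Put
$$\rho=\frac fN,\qquad\delta=\frac\rho2,\qquad\beta=\frac\rho{26m},\qquad A^2=\frac{\sigma^2}{8\rho},\qquad D=2m+2N+2.$$

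*The hidden solution.* Let $\theta^*=(\theta_1^*,\theta_2^*)=M^{-1}e_1$. Let $\mathcal E$ be the event that both halves have norm at most $5\sqrt m$.

The range of $V$ is distributed as that of a standard Gaussian $2m\times m$ matrix. Let $G_2$ consist of its rows $2,\dots,m+1$, and $G_1$ of the remaining rows. Then $\theta_1^*=-G_2G_1^{-1}e_1$ and $\|\theta_2^*\|^2=1+\|\theta_1^*\|^2$. The number $\|G_1^{-1}e_1\|^{-1}$ is the distance from the first row of $G_1$ to the span of the others. Hence $\|\theta_1^*\|^2$ is distributed as $\chi_m^2/\chi_1^2$, with independent numerator and denominator, and
$$\Pr(\mathcal E)\ge\Pr(\chi_m^2\le4m)\Pr(\chi_1^2\ge1/4)\ge0.75\cdot0.6=0.45.$$
We draw $V$ conditioned on $\mathcal E$. It determines $(P,\mathsf A)$ as follows.

*Honest and poisoned labels.* Define a law $q$ on labels $\zeta=(\zeta_1,\zeta_2)\in\mathbb R^m\times\mathbb R^m$. With probability $1-\rho$, the label is zero. For each $i\in\{1,2\}$, with probability $\rho/2$, we have $\zeta_i\sim\mathcal N(0,I/m)$ and the other half is zero.

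Put $\psi(0)=0$. When $\zeta_i\ne0$, put
$$\psi(\zeta)=\frac{1+\lambda_i\operatorname{sign}\langle\zeta_i,\theta_i^*\rangle}2,\qquad\lambda_i=\frac{4(1-\delta)\beta\|\theta_i^*\|}\rho\sqrt{\frac{\pi m}2}.$$
On $\mathcal E$ we have $\lambda_i\le\frac{20}{26}\sqrt{\pi/2}<1$, so $0\le\psi\le1$. Since $\mathbb E|\mathcal N(0,1/m)|=\sqrt{2/(\pi m)}$,
$$\mathbb E_q\psi=\delta,\qquad\mathbb E_q[\psi\zeta]=(1-\delta)\beta\theta^*.$$
Define the probability laws $q_{\rm hon}=(1-\psi)q/(1-\delta)$ and $q_{\rm att}=\psi q/\delta$. The mean of $q_{\rm hon}$ is $-\beta\theta^*$. The mixture $(1-\delta)q_{\rm hon}+\delta q_{\rm att}=q$ does not depend on $V$.

*The distribution $P$.* A label $\zeta$ produces the vector
$$y=\big(A(\beta e_1+M\zeta),\ o\big),\qquad o\sim\mathcal N\Big(0,\frac{\sigma^2}{4(2N+2)}I_{2N+2}\Big),$$
with $o$ independent of $\zeta$. Let $P$ be the law of $y$ for $\zeta\sim q_{\rm hon}$. It has mean zero because $M\theta^*=e_1$.

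At most one half of $\zeta$ is nonzero, so $\|M\zeta\|=\|\zeta\|$. The first part of $y$ is $AM\zeta$ minus its mean. Its second moment is therefore at most $A^2\mathbb E_{q_{\rm hon}}\|\zeta\|^2\le2\rho A^2=\sigma^2/4$. The second part adds $\sigma^2/4$.

*The attack $\mathsf A$.* Mark each agent independently with probability $\delta$. If at most $f$ agents are marked, they produce their vectors from independent labels with law $q_{\rm att}$. Otherwise nobody attacks. By Chebyshev's inequality, this overflow has probability at most $2/f$.

*A bound for all weights.* Write $Z=\|\sum_jw_jy_j\|^{-2}$, and let $O$ have the reported $o_j$ as columns. Since $\sum_jw_j=1$, Cauchy–Schwarz gives $Z\le\mathbf 1^\top(O^\top O)^{-1}\mathbf 1$. For a standard Gaussian $n\times N$ matrix with $n>N+1$, the inverse Gram matrix has mean $I/(n-N-1)$. Hence
$$\mathbb EZ\le8N/\sigma^2.$$
The matrix $O$ is independent of the marks, so overflow contributes at most $16N/(f\sigma^2)$ to $\mathbb EZ$.

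*A bound for $2r$ products.* Consider the experiment in which all marked agents attack, even on overflow. It coincides with the real one when there is no overflow. In it, the labels $\zeta^j$ are IID with law $q$ and independent of $V$.

Reveal all labels and all $o_j$ to the rule. With $\hat\zeta^j=(\beta,\zeta_1^j)\in\mathbb R^{m+1}$,
$$\Gamma_{ij}=A^2\big(\langle\hat\zeta^i,\hat\zeta^j\rangle+\langle\zeta_2^i,\zeta_2^j\rangle+\langle\hat\zeta^i,X\zeta_2^j\rangle+\langle\hat\zeta^j,X\zeta_2^i\rangle\big)+\langle o_i,o_j\rangle.$$
A product with $\Gamma$ thus costs one product with $X$ and one with $X^\top$. One half of each label vanishes, so $\langle\hat\zeta^j,X\zeta_2^j\rangle=\beta\langle X^\top e_1,\zeta_2^j\rangle$. The whole diagonal therefore costs the single product $X^\top e_1$. In total, the rule uses $4r+1=k-1$ products.

The first part of $\sum_jw_jy_j$ equals $A\beta(e_1+M\theta)$, where $\theta=\beta^{-1}\sum_jw_j\zeta^j$. Apply Lemma 2 to an unconditioned $V$ with independent labels from $q$, and then condition on $\mathcal E$. The mean of $Z$ in this experiment is at most $m/(0.45A^2\beta^2)\le12100\,Nm^3/(f\sigma^2)$.

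Adding the overflow term and using the first bound, we obtain in the real experiment
$$\mathbb EZ\le\frac N{\sigma^2}\min\Big\{8,\ \frac{12100m^3+16}f\Big\}.$$
Since $m\le120r$ and $\min\{1,r^3/f\}\le2/(1+f/r^3)$, this is at most $C_0/\nu^2$. ∎

## Appendix D: Proof of Lemma 4

Put $S_n=a_n-\alpha a_{n-1}$. The recurrence gives
$$S_1=\gamma,\qquad S_{n+1}=S_n-\gamma La_n,\qquad a_n^2-a_{n+1}a_{n-1}=\alpha^{n-1}\gamma^2.$$
We claim that
$$\gamma\eta_n=a_nS_n+\gamma L\sum_{i=1}^{n-1}a_i(a_i+a_{i+1}).\tag{6}$$
This holds for $n=1$. From $n$ to $n+1$, the right side increases by
$$a_{n+1}S_n-a_nS_{n+1}=\alpha(a_n^2-a_{n+1}a_{n-1})=\alpha^n\gamma^2,$$
and so does the left side.

Choose $n$ with $J<n\le2J$ and $a_n^2\le\Sigma/J$. By Cauchy–Schwarz, $|S_n|\le\gamma(1+L\sqrt{2J\Sigma})$, and the sum in (6) is at most $2\Sigma$. Therefore
$$\eta_{J+1}\le\eta_n\le\sqrt{\Sigma/J}+(2+\sqrt2)L\Sigma\le\frac1{2LJ}+4L\Sigma.\qquad∎$$

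## Appendix E: Proof of Lemma 5

We may assume $B\ne0$. Put
$$\Lambda=\frac{\operatorname{tr}(B^\top B)}{\lfloor k/2\rfloor+1},\qquad n=2\lceil k/2\rceil+1,\qquad\kappa=\frac{\pi^2\Lambda}{n^2}\le\frac{20\operatorname{tr}(B^\top B)}{(k+1)^3}.$$
Since $n$ is odd, the formula $p_0(\Lambda\sin^2\vartheta)=\sin(n\vartheta)/(n\sin\vartheta)$ defines a polynomial of degree $\lceil k/2\rceil$ with $p_0(0)=1$.

We use the identity
$$n^2\csc^2(n\vartheta)=\sum_{i=0}^{n-1}\csc^2(\vartheta+i\pi/n).$$
At least two of these angles are within $\pi/n$ of a multiple of $\pi$, so some term with $i\ne0$ is at least $n^2/\pi^2$. Multiplying by $\sin^2\vartheta$ shows that $p_0(\lambda)^2\le\kappa/(\kappa+\lambda)$ on $[0,\Lambda]$.

At most $\lfloor k/2\rfloor$ eigenvalues $\lambda_i$ of $BB^\top$ exceed $\Lambda$. Hence
$$p(\lambda)=p_0(\lambda)\prod_{\lambda_i>\Lambda}(1-\lambda/\lambda_i)$$
has degree at most $k$ and $p(0)=1$. It satisfies $p(\lambda)^2\le\kappa/(\kappa+\lambda)$ on the whole spectrum of $BB^\top$.

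The vector $p(BB^\top)R$ equals $R-B\theta'$ for some $\theta'$ in the given span. Therefore
$$\|B\theta-R\|^2\le\kappa R^\top(\kappa I+BB^\top)^{-1}R=\min_{\theta^\circ}\big(\|B\theta^\circ-R\|^2+\kappa\|\theta^\circ\|^2\big).\qquad∎$$
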